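\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\clip}{clip}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Federated Fr\'echet Means on Riemannian Manifolds:\\ A Worst-Case Phase Transition at the Hemisphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $N$ agents with $n$ records each can compute a Fr\'echet mean under record-level $(\epsilon,\delta)$-differential privacy, $\epsilon\le1$, when the server is not trusted. The manifold is complete and $d$-dimensional, with sectional curvature in $[-1,1]$ and injectivity radius at least $\pi$. The records lie in a public ball of radius $r\in[\pi/4,\pi]$. With $\tau=\sqrt d/(n\epsilon\sqrt N)$, the minimax excess empirical risk, in the worst case over such manifolds, is of order
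\[
\frac{\tau^2}{\tau+(\pi/2-r)_+}+(r-\pi/2)_+ ,
\]
up to a factor $\log(1/\delta)$ in the first term. The lower bound covers all interactive protocols. It assumes that $d$ is large, $\tau\le 1$ and $\delta\le c/(Nn^2)$, and, for the second term, that $N\le e^{cd}$ and $n\epsilon\le cd$. Thus Euclidean rates hold for the global problem on the whole hemisphere, although convexity can fail beyond $r=\pi/4$. Past the hemisphere, an error floor survives exponentially many agents, even on nearly round spheres. A trusted server removes this floor with a total number of records linear in $d$.
\end{abstract}

\section{Introduction}\label{sec:intr}

The subject of this paper is the federated Fr\'echet mean problem
\begin{equation}\label{prob}
\min_{x\in\M} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\frac1{2n}\sum_{j=1}^n\dist^2(x,z_{i,j}).
\end{equation}
Here $\M$ is a $d$-dimensional Riemannian manifold, and agent $i$ holds the sensitive records $D_i=(z_{i,1},\dots,z_{i,n})$. All records are within distance $r$ of a public point $o$. Everything that the server sees must be differentially private (DP).

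Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24} introduced a private federated framework on manifolds, PriRFed, with the aim of dispensing with a trusted server. The Fr\'echet mean enters their work twice: it is one of their applications, and their aggregation rule approximates it. Their bounds on the objective value require geodesic convexity. Without convexity, they bound the norm of the gradient.

Under positive curvature this leaves a wide gap. On the unit sphere, $f$ is convex on the data ball for all datasets only when $r\le\pi/4$. The mean remains unique for $r<\pi/2$, and a trusted server can minimize $f$ for every $r$. We therefore ask: for which radii can the trusted server really be dispensed with, and at what cost?

\subsection{Related work}

\paragraph{In Euclidean space.}
Lowy and Razaviyayn~\cite{LR23} studied record-level privacy without a trusted server. Up to logarithms, privacy costs $\tau=\sqrt d/(n\epsilon\sqrt N)$ for convex losses and $\tau^2/\gamma$ for $\gamma$-strongly convex ones. Lower bounds of this form can be proved by the score attack~\cite{CWZ23} and by bounding the Fisher information of a private transcript~\cite{CCV24}. Our first lower bound adapts these methods.

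Kasiviswanathan et al.~\cite{KLNRS11} used parity learning to separate local from central privacy exponentially. Our second lower bound writes a problem of this kind into a Riemannian metric. Its proof also uses a simple form of the max-information argument of~\cite{RRST16}.

\paragraph{On manifolds.}
Reimherr, Bharath and Soto~\cite{RBS21} initiated the study of private Fr\'echet means, with a trusted curator. When the curvature is at most $1$, they and Soto et al.~\cite{SBRS22} require $r<\pi/4$, because their analyses use convexity. The private gradient method of Han et al.~\cite{HMJG22} has global guarantees under convexity or a Polyak--\L ojasiewicz condition. Chang, Jiang and Hu~\cite{CJH26} develop locally private inference, given a public basin on which the gradient is strongly monotone about the optimum. Pautrel et al.~\cite{PBGMB26} combine privacy, local steps and partial participation on compact submanifolds.

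Without privacy, uniqueness for $r<\pi/2$ is due to Kendall~\cite{Ken90} and Afsari~\cite{Afs11}. Gradient descent in this range is studied in~\cite{ATV13}, and degenerate local means beyond it in~\cite{Elt19}. Finite-sample bounds are proved for $r<\pi/4$ in~\cite{BS25}, and for $r<\pi/2$ by Sch\"otz~\cite{Sch26} and by Boukhateb, Brunel and Stromme~\cite{BBS26}.

The last work is the closest to our upper bound. It analyzes a non-private stochastic iteration with two tools: a ratio of cosines of the kind used for harmonic maps by J\"ager and Kaul~\cite{JK79}, and a transfer of estimates from $\cos\dist$ to $\dist^2$. Lemma~\ref{lem:drift} rests on the same two ideas, and we do not claim them as new. We add a step rule that tolerates privacy noise, with constants that stay bounded as $r\to\pi/2$. We are not aware of earlier work that determines how the private minimax risk depends on $r$ near or beyond $\pi/2$.

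\subsection{Our work and main contributions}

Call $\M$ \emph{admissible} if it is complete and connected, its sectional curvature lies in $[-1,1]$, and its injectivity radius is at least $\pi$. The unit sphere is admissible, and every closed connected manifold becomes admissible after rescaling. With $f^*=\min_\M f$, define
\[
\mathfrak R(\M,o,r)=\inf_{\text{protocols}}\ \sup_{\text{datasets}}\ \E[f(\tilde x)]-f^*,
\qquad
\mathfrak R(r)=\sup_{\M,\,o}\ \mathfrak R(\M,o,r).
\]
The infimum runs over the $(\epsilon,\delta)$-private protocols of Definition~\ref{def:protocol}, with output $\tilde x$. The last supremum runs over admissible manifolds of dimension $d$. Put
\[
\tau=\frac{\sqrt d}{n\epsilon\sqrt N},\qquad \bar\tau=\tau\sqrt{\log(1/\delta)},\qquad
\Phi(r,\tau)=\frac{\tau^2}{\tau+(\pi/2-r)_+}+(r-\pi/2)_+ .
\]

\begin{theorem}[Minimax risk]\label{th:main}
There are absolute constants $c,C,d_0>0$ such that the following holds for $r\in[\pi/4,\pi]$, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$.
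\begin{enumerate}
\item[(a)] For all $d,N,n$, we have $\mathfrak R(r)\le C\,\Phi(r,\bar\tau)$.
\item[(b)] Let $d\ge d_0$, $\tau\le1$ and $\delta\le c/(Nn^2)$. If $r>\pi/2$, assume also that $N\le e^{cd}$ and $n\epsilon\le cd$. Then $\mathfrak R(r)\ge c\,\Phi(r,\tau)$.
\end{enumerate}
\end{theorem}

The three regimes are shown in Table~\ref{table}.

\begin{table}[ht]
\centering
\caption{The order of $\mathfrak R(r)$ under the conditions of Theorem~\ref{th:main}(b), ignoring $\log(1/\delta)$.}\label{table}
\begin{tabular}{lll}
\toprule
Radius & Risk & Behavior\\
\midrule
$r\le\pi/2-\tau$ & $\tau^2/(\pi/2-r)$ & Euclidean strongly convex rate\\
$|r-\pi/2|\le\tau$ & $\tau$ & Euclidean convex rate\\
$r\ge\pi/2+\tau$ & $r-\pi/2$ & additional agents do not help\\
\bottomrule
\end{tabular}
\end{table}

The theorem combines the following contributions.
\begin{itemize}
\item We give a noisy gradient method whose step is proportional to $\cos\dist(o,x)$. It attains the upper bound on every admissible manifold. For fixed $r<\pi/2$ it needs $O(\log(1/\bar\tau))$ rounds as $\bar\tau\to0$. Its iterates provably remain in the open hemisphere, so their location need not be assumed.
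\item We show that the first term of $\Phi$, including its dependence on $\pi/2-r$, is already necessary on the round sphere.
\item For each $r>\pi/2$ we construct a sphere with curvature in $[1-O(r-\pi/2),1]$ that forces the second term. For fixed $r$ and $\epsilon$, this separates trusted from untrusted servers exponentially in $d$. The curvature constant $\zeta$ of~\cite{HHJM24} equals $1$ on this manifold, so it does not detect the obstruction.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:prel} collects the background. Section~\ref{sec:alg} states the algorithm, and Sections~\ref{sec:privacy} and~\ref{sec:conv} give its privacy and accuracy. Section~\ref{sec:lower} contains the lower bounds and completes Theorem~\ref{th:main}. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\clip_{1/2}(w)=\min\{1,1/(2\|w\|)\}\,w$.

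\paragraph{Riemannian geometry.}
Let $\M$ be admissible. Let $B_r$ be the closed ball of radius $r$ about $o$, and call $\mathcal H=\{x:\dist(o,x)<\pi/2\}$ the open hemisphere. Put
\[
\phi_x=\cos\dist(x,\cdot),\qquad \ell_z=\tfrac12\dist^2(z,\cdot).
\]
Two points of $\mathcal H$ are at distance less than $\pi$. Hence $\phi_x$ and $\ell_x$ are smooth on $\mathcal H$ for $x\in\mathcal H$. We use four standard facts, for $x,y,z\in\mathcal H$.

First, with both gradients taken at $y$,
\begin{equation}\label{eq:cos}
\ip{\grad\phi_x}{\grad\phi_z}\ \ge\ \phi_x(z)-\phi_x(y)\phi_z(y).
\end{equation}
This says that $\dist(x,z)$ is at least the third side of the spherical triangle with the same two sides and angle at $y$. An admissible manifold is a CAT(1) space~\cite[Chapters II.1 and II.4]{BH99}, which gives the claim when the perimeter is less than $2\pi$. Otherwise the claim holds because a spherical triangle has perimeter at most $2\pi$.

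Second, Hessian comparison and the bound $\sin t\coth t\le2$ give, on $\mathcal H$,
\begin{equation}\label{eq:hess}
-\Hess\phi_x[v,v]\le 2\|v\|^2 .
\end{equation}

Third, by the trigonometric distance bound of~\cite{ZS16} and $\pi\coth\pi<4$,
\begin{equation}\label{eq:smooth}
\ell_z(\Exp_y v)\le \ell_z(y)+\ip{\grad\ell_z(y)}{v}+2\|v\|^2\qquad(\|v\|<\pi).
\end{equation}

Fourth, if all records lie in $B_r$ with $r<\pi/2$, then $f$ has a unique global minimizer $x^*$, and $x^*\in\mathcal H$~\cite[Theorem 2.1]{Afs11}.

\paragraph{The loss function.}
On $\mathcal H$ we have $\ell_z=h\circ\phi_z$ for $z\in\mathcal H$, where $h(t)=\frac12\arccos^2t$. Direct computation gives
\begin{equation}\label{eq:h}
h'(\cos\theta)=-\frac{\theta}{\sin\theta}\le-1,\qquad
h''(\cos\theta)=\frac{\int_0^\theta u\sin u\,du}{\sin^3\theta}\ge\frac13 .
\end{equation}
The last inequality uses $u\ge\sin u\cos u$. Also, $h''$ is bounded on $[-1/2,1]$.

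\paragraph{Federated learning and differential privacy.}
Two laws $Q,Q'$ are \emph{$(\epsilon,\delta)$-close} if $Q(E)\le e^\epsilon Q'(E)+\delta$ for all events $E$, and likewise with $Q$ and $Q'$ exchanged.

\begin{definition}[Private protocol]\label{def:protocol}
A protocol consists of finitely many steps. In each step the server selects an agent, based on its own randomness and the messages so far. That agent sends a message computed from its records, its private randomness and the history. The transcript $\Pi$ consists of all messages and the server's randomness, and $\tilde x$ is a function of $\Pi$. The protocol is \emph{$(\epsilon,\delta)$-private} if the laws of $\Pi$ are $(\epsilon,\delta)$-close for any two datasets in $B_r$ that differ in one record.
\end{definition}

Rounds, message lengths and local computation are unrestricted. The server sees every message, so there is no secure aggregation or shuffler. Private protocols have three standard properties.
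\begin{enumerate}
\item[(P1)] If $D_1,\dots,D_N$ are independent, they are conditionally independent given $\Pi$. This is the rectangle property of protocols; see, e.g.,~\cite{BJKS04}.
\item[(P2)] Suppose that the records are independent. The law of $\Pi$ given some records is $(\epsilon,\delta)$-close to its law given these records and one more. This follows by averaging the definition.
\item[(P3)] Changing $k$ records gives $(k\epsilon,ke^{(k-1)\epsilon}\delta)$-close transcripts~\cite{DR14}.
\end{enumerate}
As in~\cite{HMJG22}, $\mathcal N_x(0,\sigma^2)$ is the centered isotropic Gaussian law on $\mathrm T_x\M$ with variance $\sigma^2$ in each direction.

\section{Private federated Fr\'echet means on a hemisphere}\label{sec:alg}

Set $\gamma=\max\{\cos r,\,2000\bar\tau\}$. If $\gamma\ge1$, the server returns $o$ without communication. Otherwise it runs Algorithm~\ref{alg} with
\begin{equation}\label{eq:param}
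t_0=\Big\lceil\frac{480}{\gamma^2}\Big\rceil,\quad
T_1=\Big\lceil t_0\log\frac{\gamma}{\bar\tau}\Big\rceil,\quad
T=2T_1,\quad
\alpha_t=\frac{4}{\gamma\,(t_0+(t-T_1)_+)},\quad
\sigma^2=\frac{160\,T\log(1/\delta)}{n^2\epsilon^2}.
\end{equation}
A constant step followed by a decaying one is a known schedule~\cite{Sti19}. We have not optimized the numerical constants.

\begin{algorithm}[ht]
\caption{Private federated Fr\'echet mean with cosine-scaled steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Public point $o$, datasets $D_1,\dots,D_N$, parameters~\eqref{eq:param}.
\ENSURE $\tilde x$.
\STATE Let $r'=\arccos\gamma$. Agent $i$ moves each record along a shortest geodesic towards $o$ until it lies in $B_{r'}$. Let $\hat f_i$ be the resulting local objective.
\STATE $x^{(0)}\gets o$.
\FOR{$t=0,\dots,T-1$}
\STATE The server broadcasts $x^{(t)}$.
\STATE Each agent $i$ sends $g_i^{(t)}=\grad \hat f_i(x^{(t)})+\xi_i^{(t)}$, with fresh noise $\xi_i^{(t)}\sim\mathcal N_{x^{(t)}}(0,\sigma^2)$.
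\STATE $x^{(t+1)}\gets\Exp_{x^{(t)}}\Big(\phi_o(x^{(t)})\,\clip_{1/2}\big(-\frac{\alpha_t}{N}\sum_{i}g_i^{(t)}\big)\Big)$.
\ENDFOR
\STATE Return $\tilde x=x^{(t)}$, with $t\in\{T_1,\dots,T-1\}$ drawn with probability proportional to $t_0+t-T_1-1$.
\end{algorithmic}
\end{algorithm}

The averaging corresponds to the tangent mean of PriRFed with one local step. The essential change is the factor $\phi_o$. Privacy noise can push an iterate towards the boundary of $\mathcal H$, where the potential of Section~\ref{sec:conv} is infinite. Scaling by $\phi_o$ keeps the iterate inside, and makes the second-order error at most proportional to one plus the potential.

\section{Privacy guarantee analysis}\label{sec:privacy}

\begin{theorem}[Privacy]\label{th:DP}
Let $\M$ be admissible, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. All iterates of Algorithm~\ref{alg} lie in $\mathcal H$, and the algorithm is $(\epsilon,\delta)$-private.
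\end{theorem}

\begin{proof}
The function $\phi_o$ is $1$-Lipschitz, and a step from $y$ has length at most $\phi_o(y)/2$. So $\phi_o$ stays positive along each step, and the step stays in $\mathcal H$.

On $\mathcal H$, the loss of each moved record has a gradient of norm less than $\pi$. Given the history, changing one record therefore shifts the mean of one message per round by at most $2\pi/n$. By the Gaussian mechanism and composition results of~\cite{BS16}, the transcript is $\varrho$-zero-concentrated DP with
\[
\varrho=\frac{2\pi^2T}{n^2\sigma^2}\le\frac{\epsilon^2}{8\log(1/\delta)} .
\]
This implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP~\cite{BS16}. The first parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Throughout this section $\M$ is admissible. The proofs are in Appendix~\ref{app:upper}. For $x,y\in\mathcal H$, define
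\[
W_x(y)=\frac{1-\phi_x(y)}{\phi_o(y)}\ \ge0 .
\]
The first lemma takes the place of strong convexity.

\begin{lemma}[Drift]\label{lem:drift}
Let $x,y,z\in\mathcal H$ with $\phi_o(z)\ge\gamma$. Then
\[
\phi_o(y)\ip{\grad W_x(y)}{\grad\ell_z(y)}\ \ge\ \ell_z(y)-\ell_z(x)+\gamma W_x(y).
\]
\end{lemma}

The second lemma controls a step in an arbitrary direction. Its constant does not depend on how close $x$ or $y$ is to the boundary.

\begin{lemma}[Cosine-scaled step]\label{lem:step}
Let $x,y\in\mathcal H$, $w\in\mathrm T_y\M$ and $y^+=\Exp_y(\phi_o(y)\clip_{1/2}(w))$. Then
\[
W_x(y^+)\le W_x(y)+\phi_o(y)\ip{\grad W_x(y)}{w}+5\,(1+W_x(y))\,\|w\|^2 .
\]
\end{lemma}

\begin{theorem}[Global convergence]\label{th:upper}
Let $r\in[\pi/4,\pi]$, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. For every dataset in $B_r$, the method of Section~\ref{sec:alg} uses at most $C\gamma^{-2}\log(\gamma/\bar\tau)$ rounds and satisfies
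\[
\E[f(\tilde x)]-f^*\le C\,\Phi(r,\bar\tau).
\]
If $r<\pi/2$, then also $\E[\dist^2(\tilde x,x^*)]\le C\bar\tau^2/\cos^2 r$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

The next two theorems apply to every protocol of Definition~\ref{def:protocol}. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Round sphere]\label{th:sphere}
There are absolute constants $c,d_0>0$ such that, if $r\in[\pi/4,\pi]$, $d\ge d_0$, $\epsilon\le1$, $\tau\le1$ and $\delta\le c/(Nn^2)$, then the unit sphere satisfies
\[
\mathfrak R(\mathrm S^d,o,r)\ge \frac{c\,\tau^2}{\tau+(\pi/2-r)_+}.
\]
\end{theorem}

\begin{theorem}[Error floor]\label{th:floor}
There are absolute constants $c,C,d_0,\eta_0>0$ with the following property. For $d\ge d_0$ and $0<\eta\le\eta_0$, there is an admissible manifold $\M_\eta$, diffeomorphic to $\mathrm S^d$ and with sectional curvature in $[1-C\eta,1]$, and a point $o\in\M_\eta$, such that
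\[
\mathfrak R(\M_\eta,o,r)\ \ge\ \frac\eta5-\frac{3}{\sqrt{N\max\{1,n\epsilon\}}}
\]
whenever $r\ge\pi/2+C\eta$, $\epsilon\le1$, $N\le e^{cd}$, $n\epsilon\le cd$ and $\delta\le c/(Nn)$.
\end{theorem}

Under these conditions the risk is at least $\eta/10$ for every $N$ between $900/\eta^2$ and $e^{cd}$. The metric is public. It is obtained by slightly shortening exponentially many disjoint thin tubes in the round sphere. The tubes connect candidate means to possible records, and their incidence pattern encodes linear equations over a finite field.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (a) follows from Theorems~\ref{th:DP} and~\ref{th:upper}. For $r\le\pi/2$, part (b) is Theorem~\ref{th:sphere}.

Let $r>\pi/2$. Theorem~\ref{th:sphere} gives $\mathfrak R(r)\ge c\tau$. Apply Theorem~\ref{th:floor} with $\eta$ a small absolute multiple of $r-\pi/2$. Since $n\epsilon\le d$, we have $(Nn\epsilon)^{-1/2}\le\tau$, and so $\mathfrak R(r)\ge\eta/5-3\tau$. Considering $\tau\le\eta/30$ and $\tau>\eta/30$ separately gives $\mathfrak R(r)\ge c(\tau+\eta)$.
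\end{proof}

Standard mechanisms show which hypotheses the floor needs.

\begin{proposition}\label{prop:limits}
Let $\M$ be admissible, $r\le\pi$, $\epsilon,\Delta\in(0,1]$ and $\delta\in(0,1/3]$.
\begin{enumerate}
\item[(i)] A trusted server attains excess risk $\Delta$ with an $(\epsilon,0)$-DP output if $Nn\epsilon\ge Cd\log(2/\Delta)/\Delta$.
\item[(ii)] $\mathfrak R(\M,o,r)\le\Delta$ if $N\ge(C/\Delta)^{d+3}\log(1/\delta)/(n\epsilon)^2$.
\item[(iii)] On the round sphere, $\mathfrak R(\mathrm S^d,o,r)\le C\bar\tau$.
\end{enumerate}
\end{proposition}

Part (i) gives the separation between trusted and untrusted servers. For fixed $r>\pi/2$, part (i) with $N=1$ shows that the restriction $n\epsilon=O(d)$ cannot be dropped, and part (ii) shows the same for $N\le e^{O(d)}$. By part (iii), the round sphere has no floor, although metrics arbitrarily close to it do.

\section{Conclusion}\label{sec:concl}

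In the worst case over admissible manifolds, and in the parameter range of Theorem~\ref{th:main}, the radius $\pi/2$ separates Euclidean rates from an error floor for private federated Fr\'echet means. A factor $\log(1/\delta)$ remains between our bounds. The hard metrics are constructed for the purpose, and we do not determine which manifolds used in applications have a floor. We also leave open the optimal number of rounds near $r=\pi/2$, and the risk beyond the hemisphere when $n\epsilon\gg d$.

\appendix

\section{Proofs for Section~\ref{sec:conv}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
Functions and gradients without an argument are evaluated at $y$, and $W=W_x$. The quotient rule gives
\begin{equation}\label{eq:gradW}
\phi_o\grad W=-\grad\phi_x-W\grad\phi_o .
\end{equation}
By~\eqref{eq:h}, $\grad\ell_z=-\lambda\grad\phi_z$ with $\lambda=-h'(\phi_z)\ge1$. Apply~\eqref{eq:cos} to the pairs $(x,z)$ and $(o,z)$, and use $W\phi_o=1-\phi_x$:
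\begin{align*}
\phi_o\ip{\grad W}{\grad\ell_z}
&\ge\lambda\big[\phi_z(x)-\phi_x\phi_z+W\,(\phi_o(z)-\phi_o\phi_z)\big]\\
&=\lambda\,[\phi_z(x)-\phi_z(y)]+\lambda W\phi_o(z).
\end{align*}
Since $h$ is convex, the first term is at least $\ell_z(y)-\ell_z(x)$. The second is at least $\gamma W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Write $u=\clip_{1/2}(w)$, $\phi=\phi_o(y)$, $W=W_x(y)$ and $G=\phi\grad W_x(y)$. By~\eqref{eq:gradW}, $\|G\|\le1+W$. The geodesic from $y$ to $y^+$ has length at most $\phi/2$ and stays in $\mathcal H$. So~\eqref{eq:hess} gives
\begin{align*}
1-\phi_x(y^+)&\le \phi W-\phi\ip{\grad\phi_x(y)}{u}+\phi^2\|u\|^2,\\
\phi_o(y^+)&\ge\phi+\phi\ip{\grad\phi_o(y)}{u}-\phi^2\|u\|^2 .
\end{align*}
Subtract $W$ times the second inequality from the first and divide by $\phi_o(y^+)$. Using~\eqref{eq:gradW} and $\phi\le1$, we get
\[
W_x(y^+)-W\le\frac{\phi}{\phi_o(y^+)}\Big[\ip{G}{u}+(1+W)\|u\|^2\Big].
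\]
We have $|\phi_o(y^+)-\phi|\le\phi\|u\|$ and $\|u\|\le1/2$. Hence the ratio $\phi/\phi_o(y^+)$ is at most $2$ and is within $2\|u\|$ of $1$. It follows that
\[
W_x(y^+)-W\le\ip Gu+4(1+W)\|u\|^2 .
\]
To replace $u$ by $w$, use $\|u\|\le\|w\|$ and $\|u-w\|=(\|w\|-\frac12)_+\le\frac12\|w\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
If $\gamma\ge1$, then $\Phi(r,\bar\tau)\ge c$ and $f(o)\le\pi^2/2$, so the risk bound is trivial. Assume $\gamma<1$. Let $\hat f=\frac1N\sum_i\hat f_i$, with minimizer $\hat x\in\mathcal H$ and minimum $\hat f^*$.

\emph{Step 1: the recursion.}
Since $\gamma/\bar\tau\ge2000$, we have $t_0\le T_1\le962\,\gamma^{-2}\log(\gamma/\bar\tau)$. This bounds the number of rounds. It also shows that the second moment of the averaged noise satisfies
\[
\nu:=d\sigma^2/N=320\,T_1\bar\tau^2\le 2 .
\]
On $\mathcal H$ we have $\|\grad\hat f\|\le\pi$. Averaging~\eqref{eq:smooth} with $v=-\frac14\grad\hat f$ also gives $\|\grad\hat f\|^2\le8(\hat f-\hat f^*)$.

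Put $A_t=\E[W_{\hat x}(x^{(t)})]$ and $E_t=\E[\hat f(x^{(t)})]-\hat f^*$. These are finite, since $\phi_o(x^{(t)})\ge2^{-t}$. Apply Lemma~\ref{lem:step} with $w=-\frac{\alpha_t}N\sum_ig_i^{(t)}$, take expectations, and use Lemma~\ref{lem:drift} averaged over the moved records:
\[
A_{t+1}\le A_t-\alpha_t(E_t+\gamma A_t)+5\alpha_t^2(8E_t+\nu)+5\alpha_t^2(\pi^2+\nu)A_t .
\]
Because $\alpha_t\le\gamma/120$ and $5(\pi^2+\nu)\le60$, this yields
\begin{equation}\label{eq:rec}
A_{t+1}\le\Big(1-\frac{\gamma\alpha_t}2\Big)A_t-\frac{\alpha_t}{2}E_t+5\alpha_t^2\nu .
\end{equation}

\emph{Step 2: solving the recursion.}
For $t<T_1$ we have $\gamma\alpha_t/2=2/t_0$. Since $A_0\le1$,
\[
A_{T_1}\le e^{-2T_1/t_0}+\frac{40\nu}{\gamma^2t_0}\le\frac{\bar\tau^2}{\gamma^2}+\frac{40\nu}{\gamma^2t_0}.
\]
For $t\ge T_1$, let $s_t=t_0+t-T_1$. Multiplying~\eqref{eq:rec} by $\gamma s_t(s_t-1)/2$ gives
\[
(s_t-1)E_t\le\frac\gamma2\big[(s_t-1)(s_t-2)A_t-s_t(s_t-1)A_{t+1}\big]+\frac{40\nu}{\gamma}.
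\]
The bracket telescopes, and so
\[
\sum_{t=T_1}^{T-1}(s_t-1)E_t\le\frac{\gamma t_0^2}{2}A_{T_1}+\frac{40T_1\nu}{\gamma}\le\frac{T_1^2\bar\tau^2}{2\gamma}+\frac{60T_1\nu}{\gamma}\le\frac{CT_1^2\bar\tau^2}{\gamma}.
\]
The weights $s_t-1$ sum to at least $T_1^2/2$. Therefore
\begin{equation}\label{eq:hatrate}
\E[\hat f(\tilde x)]-\hat f^*\le C\bar\tau^2/\gamma .
\end{equation}

\emph{Step 3: returning to $f$.}
Outside $B_{2r}$ we have $f>r^2/2\ge f(o)$, so the minimizers of $f$ lie in $B_{2\pi}$. On that ball, $|f-\hat f|\le3\pi(r-r')$. Hence
\[
\E[f(\tilde x)]-f^*\le C\bar\tau^2/\gamma+6\pi(r-r').
\]
The first term is at most $C\Phi(r,\bar\tau)$, because $\gamma\ge\bar\tau$ and $\gamma\ge\frac2\pi(\pi/2-r)_+$. The second term vanishes if $\gamma=\cos r$. Otherwise $(\pi/2-r)_+\le C\bar\tau$, and so
\[
r-r'\le(r-\pi/2)_++C\bar\tau\le C\Phi(r,\bar\tau).
\]

\emph{Step 4: the distance bound.}
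Let $r<\pi/2$. If $\gamma>\cos r$, the bound is trivial because $\tilde x,x^*\in\mathcal H$. Otherwise $\hat f=f$. Average Lemma~\ref{lem:drift} over the records at $y=x^*$, where $\grad f$ vanishes. For $x\in\mathcal H$ this gives
\[
f(x)-f^*\ge\gamma\,(1-\cos\dist(x,x^*))\ge\frac{2\gamma}{\pi^2}\dist^2(x,x^*).
\]
Combine this with~\eqref{eq:hatrate}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

For each lower bound we choose a random dataset and bound the expected excess risk of an arbitrary private protocol.

\subsection{Proof of Theorem~\ref{th:sphere}}

\begin{proof}
The risk is nondecreasing in $r$, so assume $r\le\pi/2$. In this proof $\gamma=\cos r$. Let $d_1=d-1$, and decompose $\R^{d+1}=\R o\oplus\R\mathbf e\oplus\R^{d_1}$ orthogonally, with $\|\mathbf e\|=1$. Let $\beta\in(0,2/5]$ be a constant chosen at the end, and put $p=\beta\tau$. We may assume $d\ge\beta^{-6}$ and $\delta Nn^2\le\beta^2$.

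\emph{Step 1: the data.}
Draw $\mu$ uniformly from $[-\frac12,\frac12]^{d_1}$ and put $\bar\mu=\mu/\sqrt{d_1}$. Fix signs $s_{i,j}$ with $|\sum_{i,j} s_{i,j}|\le1$. Given $\mu$, draw the records $z_{i,j}=\gamma o+(\sin r)\,\omega_{i,j}$ independently as follows. With probability $p$ the record is \emph{active}: $\omega_{i,j}=\xi/\sqrt{d_1}$, where $\xi\in\{\pm1\}^{d_1}$ has independent coordinates and mean $\mu$. Otherwise $\omega_{i,j}=s_{i,j}\mathbf e$.

Let $\bar\omega$ be the average of the $\omega_{i,j}$, and let $\hat p$ be the fraction of active records. Given $\mu$, each $\omega_{i,j}$ has variance at most $2p$. Also $Nnp\ge\beta\sqrt d\ge\beta^{-2}$. Hence
\begin{equation}\label{eq:fluct}
\E\|\bar\omega-p\bar\mu\|^2\le\frac{2p}{Nn}+\frac1{(Nn)^2}\le3\beta^2p^2 .
\end{equation}

\emph{Step 2: the objective.}
Write $x\in\mathrm S^d$ as $x=\ip xo o+v$. Then $\ell_z(x)=h(\ip xz)$ and
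\[
\ip x{z_{i,j}}-\gamma=-\gamma(1-\ip xo)+(\sin r)\ip v{\omega_{i,j}} .
\]
The tangent line of $h$ at $\gamma$ and the bound $1-\ip xo\ge\|v\|^2/2$ give, for all $x$,
\begin{equation}\label{eq:flow}
f(x)-\frac{r^2}2\ge\frac\gamma2\|v\|^2-r\ip v{\bar\omega}.
\end{equation}
Now let $v\in\R^{d_1}$ with $\|v\|\le\frac12$, and let $\ip xo=\sqrt{1-\|v\|^2}$. Then $1-\ip xo\le\|v\|^2$ and $\ip x{z_{i,j}}\ge-\frac12$. Moreover $\ip v{\omega_{i,j}}=0$ for inactive records. Taylor's formula gives an absolute constant $C_1\ge1$ with
\[
f(x)-\frac{r^2}2\le C_1(\gamma+\hat p)\|v\|^2-r\ip v{\bar\omega}.
\]
Take $v=\lambda\bar\mu$ with $\lambda=p/(4C_1(\gamma+p))$. Since $\E\|\bar\mu\|^2=1/12$ and $r\ge3/4$,
\begin{equation}\label{eq:fstar}
\E[f^*]-\frac{r^2}2\le\frac{\lambda p}{12}\Big(\frac14-r\Big)\le-\frac{c_1p^2}{\gamma+p},\qquad c_1=\frac1{96C_1}.
\end{equation}

\emph{Step 3: the information in the transcript.}
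Fix $\mu$. The score $S_{i,j}\in\R^{d_1}$ of a record has coordinates $(\xi_k-\mu_k)/(1-\mu_k^2)$ if the record is active, and is zero otherwise. It has mean zero and norm at most $2\sqrt{d_1}$. It also satisfies $\E|\ip u{S_{i,j}}|\le2p\|u\|$ for every fixed $u$.

Put $U_i=\E[\sum_jS_{i,j}\mid\Pi]$ and $U=\sum_iU_i$. Then $\|U_i\|\le2n\sqrt{d_1}$. By (P1), $\E\ip{U_i}{U_{i'}}=0$ for $i\ne i'$.

If $Q',Q$ are $(\epsilon,\delta)$-close, then treating the positive and negative parts of a bounded function $g$ separately gives
\[
\E_{Q'}g\le\E_Qg+2\epsilon\,\E_Q|g|+2\delta\sup|g| .
\]
By (P2), this applies with $Q$ the law of $\Pi$, $Q'$ its law given $z_{i,j}$, and $g=\ip{U_i}{S_{i,j}}$. Averaging over $z_{i,j}$ removes the first term on the right. Summing over $j$, we obtain
\[
\E\|U_i\|^2=\sum_j\E\ip{U_i}{S_{i,j}}\le4n\epsilon p\,(\E\|U_i\|^2)^{1/2}+8\delta n^2d_1 .
\]
Thus $\E\|U_i\|^2\le16(n\epsilon p)^2+16\delta n^2d_1$. Since $N(n\epsilon p)^2=\beta^2d\le2\beta^2d_1$, we conclude that $\E\|U\|^2\le48\beta^2d_1$ for every $\mu$.

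\emph{Step 4: the output.}
Let $\tilde v$ be the component of $\tilde x$ orthogonal to $o$, and let $V=(\E\|\tilde v\|^2)^{1/2}\le1$. For each coordinate $k$ of $\R^{d_1}$ we have $\partial_{\mu_k}\E[\tilde v_k\mid\mu]=\E[\tilde v_k\,(U)_k\mid\mu]$. Integration by parts in $\mu_k$ gives
\[
\E\ip{\tilde v}{\mu}=\sum_k\E\Big[\tfrac12\big(\tfrac14-\mu_k^2\big)\,\tilde v_k\,(U)_k\Big]\le\tfrac18V(\E\|U\|^2)^{1/2}\le\beta V\sqrt{d_1}.
\]
Together with~\eqref{eq:fluct}, this shows $\E\ip{\tilde v}{\bar\omega}\le3\beta pV$. By~\eqref{eq:flow},
\[
\E[f(\tilde x)]-\frac{r^2}2\ge\frac\gamma2V^2-5\beta pV\ge-5\beta\min\Big\{p,\frac{p^2}\gamma\Big\}\ge-\frac{10\beta p^2}{\gamma+p}.
\]
Choose $\beta=c_1/20$ and subtract~\eqref{eq:fstar}. The excess risk is at least $c_1p^2/(2(\gamma+p))$. The theorem follows from $p=\beta\tau$ and $\gamma\le\pi/2-r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:floor}}

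Fix $q=101$ and $\rho=1/200$. For an integer $k\ge1$, let $\mathcal A=\mathbb F_q^k$ and $\mathcal B=\mathbb F_q\times\mathbb F_q^k$. For $a\in\mathcal A$ put
\[
\mathcal S_a=\{(b_0,b_1)\in\mathcal B:\ b_0=a\cdot b_1\}.
\]
Each $\mathcal S_a$ has density $1/q$ in $\mathcal B$, and $\mathcal S_a\cap\mathcal S_{a'}$ has density $1/q^2$ for $a\neq a'$. We first show that a private protocol cannot recover $a$ from samples of $\mathcal S_a$.

\begin{lemma}\label{lem:hide}
Draw $a$ uniformly from $\mathcal A$. Given $a$, let each of $N$ agents receive $m$ independent uniform samples from $\mathcal S_a\times\{\pm1\}$. Suppose that a protocol is $(1,\delta')$-private with respect to samples in $\mathcal B\times\{\pm1\}$. Then every estimator $\hat a=\hat a(\Pi)$ satisfies
\[
\PP\{\hat a=a\}\le\frac1{|\mathcal A|}+2Nm\delta'+N\sqrt{\frac{(6q)^m}{|\mathcal A|}} .
\]
\end{lemma}

\begin{proof}
Let $\PP_0$ and $\E_0$ refer to independent uniform samples from $\mathcal B\times\{\pm1\}$. Inner products of functions of one agent's sample $D_i$ are taken in $L^2(\PP_0)$. Given $a$, the density of $D_i$ is
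\[
L_a=\prod_{j=1}^mq\,\mathbf 1\{b_{i,j}\in\mathcal S_a\}.
\]
We have $\E_0L_a=1$, $\E_0L_a^2=q^m$, and $\E_0L_aL_{a'}=1$ for $a\ne a'$. So the functions $L_a-1$ are orthogonal, with squared norms at most $q^m$.

Let $Q_0$ be the law of $\Pi$ under $\PP_0$, and let $Q_a$ be its law given $a$. Under $\PP_0$, let $w_i=w_i(\Pi,\cdot)$ be the conditional density of $D_i$ given $\Pi$, relative to its unconditional law. By (P1),
\[
\frac{dQ_a}{dQ_0}=\E_0\Big[\prod_iL_a(D_i)\,\Big|\,\Pi\Big]=\prod_i\ip{w_i}{L_a}.
\]
Nonnegative numbers $R_i$ satisfy $(1-\prod_iR_i)_+\le\sum_i(1-R_i)_+$. Hence the total variation distance satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(Q_0,Q_a)\le\sum_i\E_0\big(1-\ip{w_i}{L_a}\big)_+ .
\end{equation}

By Bayes' rule, $w_i(\Pi,D_i)=\prod_{j=1}^m(dQ^j/dQ^{j-1})(\Pi)$, where $Q^j$ is the law of $\Pi$ under $\PP_0$ given the first $j$ samples of agent $i$. Consider the event $E=\{dQ^j/dQ^{j-1}>6\}$. By (P2),
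\[
Q^j(E)\le e\,Q^{j-1}(E)+\delta'\le\frac e6Q^j(E)+\delta',
\]
so $Q^j(E)\le2\delta'$. A union bound gives $\PP_0\{w_i(\Pi,D_i)>6^m\}\le2m\delta'$.

Let $\bar w_i=w_i\mathbf 1\{w_i\le6^m\}$. Then $\E_0[1-\ip{\bar w_i}1]\le2m\delta'$ and $\|\bar w_i\|^2\le6^m$. Since $L_a\ge0$,
\[
\big(1-\ip{w_i}{L_a}\big)_+\le\big(1-\ip{\bar w_i}1\big)+|\ip{\bar w_i}{L_a-1}| .
\]
By Bessel's inequality, the average of the last term over $a$ is at most $\sqrt{(6q)^m/|\mathcal A|}$. Insert this in~\eqref{eq:tv}. The lemma follows by averaging $Q_a\{\hat a=a\}\le Q_0\{\hat a=a\}+\mathrm{TV}(Q_0,Q_a)$ over $a$.
\end{proof}

\paragraph{The metric.}
Let $g_0$ be the round metric on $\mathrm S^d$, with distance $\dist_0$. Split $\R^{d+1}=V_1\oplus V_2$ orthogonally, with both dimensions at least $d/2$. Two independent uniform unit vectors of $V_1$, or of $V_2$, have inner product exceeding $\rho$ in absolute value with probability at most $2e^{-\rho^2d/4}$. For large $d$, a union bound therefore gives an absolute constant $c_2>0$, an integer $k$ with $|\mathcal A|\ge e^{c_2d}$, and unit vectors $x_a\in V_1$ ($a\in\mathcal A$) and $z_b\in V_2$ ($b\in\mathcal B$) such that
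\[
|\ip{x_a}{x_{a'}}|\le\rho\quad(a\ne a'),\qquad|\ip{z_b}{z_{b'}}|\le\rho\quad(b\ne b').
\]
Let $o$ be any unit vector of $V_1$.

Fix a smooth function $\chi:\R^2\to[0,1]$ that equals $1$ on the arc $\{(\cos u,\sin u):\pi/6\le u\le\pi/3\}$ and is supported within distance $\rho^2/8$ of it. Define
\[
\psi(y)=\sum_{a\in\mathcal A}\ \sum_{b\in\mathcal S_a}\ \sum_{s=\pm1}\chi\big(\ip y{x_a},\,s\ip y{z_b}\big),\qquad g_\eta=(1-\eta\psi)^2g_0 .
\]
Call the support of a summand the \emph{tube} $(a,b,s)$. For each point $y$ of this tube there is a point
\begin{equation}\label{eq:core}
p=(\cos u)\,x_a+s(\sin u)\,z_b,\qquad u\in[\pi/6,\pi/3],
\end{equation}
with $\ip yp\ge1-\rho^2/8$, and hence $\dist_0(y,p)\le\rho$. On the tube we thus have
\begin{equation}\label{eq:tube}
\ip y{x_a},\ s\ip y{z_b}\ge\tfrac12-\rho,\qquad|\ip y{x_{a'}}|,\ |\ip y{z_{b'}}|\le2\rho\quad(a'\ne a,\ b'\ne b).
\end{equation}
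So the tubes are disjoint and $0\le\psi\le1$. In particular, the distance of $g_\eta$ satisfies $(1-\eta)\dist_0\le\dist_\eta\le\dist_0$.

Each summand is a fixed function of two unit linear forms. The gradient of $\psi$ and the operator norm of its Hessian are therefore bounded independently of $d$. Write $g_\eta=e^{2\varphi}g_0$. The curvature of the plane spanned by $g_0$-orthonormal vectors $e_1,e_2$ is
\[
e^{-2\varphi}\big(1-\Hess\varphi[e_1,e_1]-\Hess\varphi[e_2,e_2]+(e_1\varphi)^2+(e_2\varphi)^2-\|\grad\varphi\|^2\big),
\]
with derivatives taken in $g_0$. For $\eta\le1/2$ this lies in $[1-C_2\eta,1+C_2\eta]$, with $C_2$ absolute.

Let $\M_\eta=(\mathrm S^d,(1+C_2\eta)^2g_\eta)$. For small $\eta_0$, its curvature lies in $[1-3C_2\eta,1]\subset(\frac14,1]$. By Klingenberg's theorem, a closed simply connected manifold of dimension at least $3$ with curvature in $(\frac14,1]$ has injectivity radius at least $\pi$~\cite[Chapter 13]{dC92}. So $\M_\eta$ is admissible.

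All points $\pm z_b$ are within distance $(1+C_2\eta)\pi/2$ of $o$ in $\M_\eta$, so they are legitimate records. The factor $(1+C_2\eta)^2$ only increases the excess risk. We may therefore compute with $g_\eta$.

For a given $x\in\mathrm S^d$, at most one $a$ satisfies $\ip x{x_a}\ge3/4$, because $\|x_a+x_{a'}\|<3/2$ for $a\ne a'$. Call this index $a(x)$, and put $a(x)=0$ if there is none.

\begin{lemma}\label{lem:geom}
For $\eta\le\eta_0$, with $\eta_0$ a small absolute constant, the following hold for $z=\pm z_b$.
\begin{enumerate}
\item[(i)] If $b\in\mathcal S_a$, then $\frac12\dist_\eta^2(x_a,z)\le\frac{\pi^2}8-\frac\eta2$.
\item[(ii)] For every $x\in\mathrm S^d$,
\[
\tfrac12\dist^2_\eta(x,z)\ge\frac{\pi^2}8-\frac\pi2\ip xz-\frac\eta{10}-3\eta\,\mathbf 1\{b\in\mathcal S_{a(x)}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\psi=1$ on the middle third of the quarter circle from $x_a$ to $z$. Hence $\dist_\eta(x_a,z)\le\frac\pi2(1-\frac\eta3)$, which implies the claim.

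(ii) Put $t=\ip xz$, $\theta=\dist_0(x,z)$ and $\Lambda=\frac12\theta^2-\frac12\dist_\eta^2(x,z)$. By~\eqref{eq:h} and the comparison of the two distances,
\[
\tfrac12\theta^2=h(t)\ge\frac{\pi^2}8-\frac\pi2t+\frac{t^2}6,\qquad
\Lambda\le\theta\,(\theta-\dist_\eta(x,z))\le\eta\theta^2\le10\eta .
\]
If $t^2\ge60\eta$, the claim follows. Otherwise, for small $\eta_0$, we have $|t|\le\rho$ and $|\theta-\pi/2|\le\rho$. Then $\Lambda\le3\eta$, which settles the case $b\in\mathcal S_{a(x)}$. It remains to prove $\Lambda\le\eta/10$ when $b\notin\mathcal S_{a(x)}$.

Let $\Gamma$ be a shortest $g_\eta$-geodesic from $x$ to $z$. Its round length is at most $\theta/(1-\eta)\le\pi/2+2\rho$.

Suppose that $\Gamma$ meets a tube $(a,b,s)$ with this same index $b$. Then $b\in\mathcal S_a$, and some point $p$ of the form~\eqref{eq:core} satisfies
\[
\dist_0(x,p)+\dist_0(p,z)\le\pi/2+4\rho .
\]
If $sz_b=-z$, then $\dist_0(p,z)=\pi/2+u$, which is impossible. So $sz_b=z$, which gives $\dist_0(p,z)=\pi/2-u$ and $\dist_0(x,p)\le u+4\rho$. Taking cosines,
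\[
(\cos u)\ip x{x_a}+t\sin u\ge\cos u-4\rho .
\]
Since $\cos u\ge\frac12$, we get $\ip x{x_a}\ge1-10\rho\ge3/4$. Thus $a=a(x)$, contradicting $b\notin\mathcal S_{a(x)}$.

Hence $\Gamma$ meets only tubes whose second index differs from $b$. By~\eqref{eq:tube}, $\psi(y)\neq0$ at a point $y$ of $\Gamma$ only if $\dist_0(y,z)\in J:=[\pi/2-3\rho,\pi/2+3\rho]$. The function $\dist_0(\cdot,z)$ is $1$-Lipschitz for $g_0$ and passes from $\theta$ to $0$ along $\Gamma$. Therefore
\[
\dist_\eta(x,z)\ge\int_0^\theta\big(1-\eta\mathbf 1_J(u)\big)\,du\ge\theta-6\rho\eta .
\]
Since $\theta\le2$, this gives $\Lambda\le12\rho\eta\le\eta/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:floor}]
Let $m=\lceil n/\lfloor1/\epsilon\rfloor\rceil$, so that $\max\{1,n\epsilon\}\le m\le2n\epsilon+1$. Divide each agent's $n$ positions into $m$ blocks whose sizes differ by at most one. Each size is at most $\min\{1/\epsilon,2n/m\}$.

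Draw $a$ and the samples $(b_{i,j},s_{i,j})$ as in Lemma~\ref{lem:hide}. Fill block $j$ of agent $i$ with copies of $s_{i,j}z_{b_{i,j}}$. By (P3), the protocol is $(1,\delta')$-private with respect to the samples, where $\delta'=6n\delta/m$.

Put $\hat a=a(\tilde x)$. We have $Nm\delta'\le6c$, $N\le e^{cd}$, $m\le2cd+1$ and $|\mathcal A|\ge e^{c_2d}$. For small $c$ and large $d_0$, it follows that $\delta'\le1/100$ and, by Lemma~\ref{lem:hide}, that $\PP\{\hat a=a\}\le1/100$.

Let $b'$ be a fresh uniform element of $\mathcal S_a$. Applying (P2) conditionally on $a$ gives
\begin{equation}\label{eq:fit}
\PP\{b_{i,j}\in\mathcal S_{\hat a}\}\le e\,\PP\{b'\in\mathcal S_{\hat a}\}+\delta'\le e\Big(\frac1q+\frac1{100}\Big)+\frac1{100}\le\frac1{15}.
\end{equation}

Each block has weight at most $2/(Nm)$ in $f$, and the signs are independent and uniform. So the Euclidean average $\bar z$ of the records satisfies $\E\|\bar z\|\le\sqrt{2/(Nm)}$. Average Lemma~\ref{lem:geom}(ii) over the records at $x=\tilde x$, and use~\eqref{eq:fit}:
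\[
\E[f(\tilde x)]\ge\frac{\pi^2}8-\frac3{\sqrt{Nm}}-\frac\eta{10}-\frac\eta5 .
\]
By Lemma~\ref{lem:geom}(i), $f^*\le f(x_a)\le\pi^2/8-\eta/2$. Subtracting proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
The minimizers of $f$ lie in $B_{2\pi}$. On this ball each loss is bounded by $9\pi^2/2$ and is $3\pi$-Lipschitz. By Bishop--Gromov comparison, the ball has a $\Delta/(6\pi)$-net of size $J\le(C/\Delta)^d$. Restricting to this net costs at most $\Delta/2$.

(i) The exponential mechanism~\cite{MT07} on the net adds an expected error of at most $C\log(2J)/(Nn\epsilon)$.

(ii) Each agent releases its $J$ values on the net with Gaussian noise. The $\ell_2$-sensitivity is at most $C\sqrt J/n$. Minimizing the average adds an expected error of at most $C\sqrt{J\log(2J)\log(1/\delta)}/(n\epsilon\sqrt N)$.

(iii) The function $h(-t)=\frac12(\pi/2+\arcsin t)^2$ has nonnegative summable Taylor coefficients. So
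\[
\mathsf K(x,y)=h(-\ip xy)=\tfrac12(\pi-\dist(x,y))^2
\]
is a positive semidefinite kernel on $\mathrm S^d$. The loss $\ell_z=\mathsf K(\cdot,-z)$ has norm $\pi/\sqrt2$ in its reproducing kernel Hilbert space.

By the Gaussian process mechanism~\cite{HRW13}, agent $i$ may release $f_i+\sigma'G_i$. Here the $G_i$ are independent centered Gaussian processes with covariance $\mathsf K$, and $\sigma'=C\sqrt{\log(1/\delta)}/(n\epsilon)$. Since $\E(G_i(x)-G_i(y))^2\le2\pi\dist(x,y)$, Dudley's entropy bound gives $\E\sup|G_i|\le C\sqrt d$. A minimizer of the average release has expected excess risk at most $C\sigma'\sqrt{d/N}\le C\bar\tau$.
\end{proof}

\end{document}
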